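# From k Points to k Intervals: Sharper Utilization-Based Tests for Fixed-Priority Scheduling with Carry-In Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k²U framework of Chen, Huang and Liu turns a schedulability test over $k$ time points into a hyperbolic bound. When higher-priority tasks can defer execution, it lets every carry-in job run anywhere in the analysis window. We extend the framework to tests over $k$ intervals, whose left ends exclude carry-in jobs that have expired. Under an ordering condition on the task coefficients, which holds in all our applications, we determine exactly which utilizations guarantee that such a test passes. The hyperbolic bound is the special case without carry-in.

We apply the result to a constrained-deadline task under preemptive fixed-priority scheduling. We assume that no higher-priority period exceeds its deadline, and that every higher-priority job runs only within one period of its release. The resulting test is strictly stronger than the k²U tests for DAG and self-suspending tasks under global rate-monotonic scheduling. On a uniprocessor, it is the best test that knows only these assumptions and each higher-priority task's utilization and deferrable fraction. For rate-monotonic deferrable servers with arbitrary phases on one processor, it gives the tight utilization bound $\sqrt6-2\approx44.9\%$, where the hyperbolic analysis gives $\ln(3/2)\approx40.5\%$.

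## 1 Introduction

Many real-time workloads do not execute as soon as a processor is available. A self-suspending task waits for a device, a deferrable server keeps its budget until a request arrives, and a directed-acyclic-graph (DAG) task may expose its parallelism late. In each case, a *carry-in* job released before the analysis window can do its work inside the window.

The k²U framework [6] handles these models through one interface. A task $\tau_k$ with $k-1$ higher-priority tasks is tested on $k$ intervals $[0,t_j]$. The work of each higher-priority task $\tau_i$, of utilization $U_i$, is described by coefficients $\alpha_i\le\alpha$ and $\beta_i\le\beta$. The central result [6, Lemma 1] is that the test passes if

$$\frac{C_k}{t_k}\le\frac{\alpha/\beta+1}{\prod_{i<k}(1+\beta U_i)}-\frac{\alpha}{\beta}.\tag{1}$$

Carry-in work is absorbed into $\alpha$. Let $\delta$ be the demand of $\tau_k$ divided by its deadline. On $M$ processors, (1) then becomes

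$$(\delta+2)\prod_{i<k}(1+U_i/M)\le3.\tag{2}$$

Bound (1) is tight for its interface, so an improvement needs more information. The information used here is already available. If a task's last release in the window comes as early as the worst case of (1) requires, then its carry-in job has an early deadline. Many such jobs cannot all run before their deadlines. Moving the left end of the tested interval detects this conflict.

**Related Work.** For ordinary sporadic tasks, the classical utilization tests are those of Liu and Layland [13] and Bini et al. [5]. Strosnider et al. [14] analyze one deferrable server together with periodic tasks. Liu and Chen [12] give hyperbolic tests for many servers and for self-suspending tasks. Their tests were generalized in [6] and automated in [8]. Without period information, these analyses give the total utilization bound $\ln(3/(2+\delta))$ per processor for the higher-priority tasks. We know of no better total bound under the same assumptions.

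Other tests use additional parameters of the higher-priority tasks: execution times [7], suspension lengths [9], jitter ratios [10], or critical-path lengths [11]. We do not claim to dominate them. In particular, we do not improve the capacity augmentation factor $3.186$ given for DAG tasks by Jiang et al. [11].

Two ingredients have earlier sources. Limiting a carry-in job by its deadline is standard in workload bounds for individual tasks [2, 4]. Also, the packing problem in our main proof has the form of divisible-load scheduling with return messages. There, Adler et al. [1] proved first-in-first-out protocols optimal for identical links, which corresponds to coefficients common to all tasks. Beaumont et al. [3] studied such protocols for heterogeneous links. Our proof allows task-dependent coefficients and does not use their results.

**Contributions.** We use the model and assumptions of Sec. 2.

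1. We give the exact utilization condition for a $k$-interval test with suitably ordered coefficients (Theorem 1). It contains both (1) and the order-free lemma of [6, Appendix E].
2. On a uniprocessor, we obtain the optimal utilization-based test for tasks that can defer given fractions of their jobs (Theorem 2). When every fraction is $0$ or $1$, it takes $O(k\log k)$ time (Theorem 3).
3. For unrestricted deferral, we replace $\ln(3/(2+\delta))$ by the optimal bound, which is $\sqrt6-2-\delta/2$ for $\delta\le\sqrt6-2$ and $(1-\delta)/(2+\delta)$ otherwise (Theorem 4).
4. On multiprocessors, we strictly improve (2), and hence Theorems 4 and 5 of [6] (Theorem 5).

Optimality is always relative to the assumptions of Sec. 2, which describe deferrable servers exactly. If the higher-priority tasks are also known to meet their deadlines under *every* release pattern, a better bound may exist. Example 3 limits the possible gain over a range of $\delta$.

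## 2 Task and Scheduling Models

We consider preemptive fixed-priority scheduling on $M$ identical processors, with a global queue if $M\ge2$. Under rate-monotonic (RM) scheduling, shorter periods have higher priority. Task $\tau_i$ releases jobs at least $T_i$ apart. Each job executes for at most $C_i$ in total, and $U_i=C_i/T_i>0$. A schedule has a starting time and finitely many events in any bounded interval.

The analyzed task $\tau_k$ has relative deadline $D_k\le T_k$. It is either a sequential task that suspends for at most $S_k\ge0$ per job, or a DAG task with critical-path length at most $\Psi_k$. In the two cases, respectively, put

$$\delta=\frac{C_k+S_k}{D_k},\qquad \delta=\frac{\Psi_k+(C_k-\Psi_k)/M}{D_k}.$$

We assume $0<\delta\le1$. Each higher-priority task $\tau_i$, $i<k$, satisfies the following.

- **(A1)** $T_i\le D_k$.
- **(A2)** A job released at time $r$ executes only within $[r,r+T_i]$.
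- **(A3)** A job may be unready for arbitrary lengths of time, but only while at most $\eta_iC_i$ of its execution remains.

We call $\eta_i\in[0,1]$ the *deferrable fraction*. Ordinary tasks have $\eta_i=0$. A task that suspends only before its last segment has $\eta_iC_i$ equal to the length of that segment. The value $\eta_i=1$ imposes no restriction. For $M\ge2$ we always take $\eta_i=1$, and higher-priority jobs may be parallel.

Assumption (A2) holds if jobs meet constrained deadlines, or if unfinished work is dropped after one period. A *deferrable server* receives a budget $C_i$ every $T_i$ time units, with arbitrary phase. It may request that budget at any time in the period, and loses what remains. Its budgets are thus jobs with $\eta_i=1$. A server is schedulable if it receives $C_i$ in every period in which it is continuously backlogged.

## 3 Analysis Flow

As in [6], tasks are tested one at a time in priority order, so (A2) follows from the preceding tests. All our applications start from the following lemma, proved in the Appendix. Let $I(s,t)$ be the higher-priority work executed in $[s,t]$.

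**Lemma 1.** *If $\tau_k$ misses a deadline, there is a window of length $D_k$ with the following properties. Shift and scale time so that the window is $[0,1]$.*

*(i) Every job of $\tau_i$, $i<k$, released before $0$ executes for at most $\eta_iC_i$ after $0$.*

*(ii) For all $0\le s\le t\le1$, we have $t-s<\delta+I(s,t)/M$.*

## 4 The k-Interval Framework

We begin with the workload bound that motivates the interface. Write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

**Example 1.** Suppose that $\tau_i$ has at least two releases in the window $[0,1)$ of Lemma 1. Let $s_i$ be the first and $t_i$ the last, and put $w_i=(t_i-s_i)U_i$.

The jobs released in $[s_i,t_i)$ execute for at most $w_i$ in total, and $C_i\le w_i$. The job released at $t_i$ can run in $[s,t]$ only if $t_i<t$. By (A2), at most one job released before $0$ runs after $0$, and it cannot run after $s_i$. The work of $\tau_i$ in $[s,t]\subseteq[0,1]$ is therefore at most

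$$w_i+\eta_iw_i\,[s_i>s]+w_i\,[t_i<t].\tag{3}$$

**Definition 1.** A *$k$-interval test* has coefficients $\alpha_i,\beta_i>0$ and $\eta_i\ge0$, and times $0\le s_i\le t_i\le t_k$, for $i<k$. Let $C_k,t_k>0$, $s_k=0$ and $w_i=(t_i-s_i)U_i$. The test *passes* if some $j\in\{1,\dots,k\}$ satisfies

$$C_k+\sum_{i<k}\Bigl(\alpha_i+\eta_i\,[s_i>s_j]+\beta_i\,[t_i<t_j]\Bigr)w_i\le t_j-s_j.\tag{4}$$

If all $s_i$ are $0$, this is the $k$-point test of [6]. We do not assume that the $s_i$ or the $t_i$ are sorted, or that their orders agree.

Define $p_0=1$ and

$$v_i=\frac{p_{i-1}U_i}{1+\eta_iU_i},\qquad p_i=p_{i-1}\frac{1+\beta_iU_i}{1+\eta_iU_i},\qquad B=\frac{1-\sum_{i<k}(\alpha_i+\eta_i)v_i}{1+\sum_{i<k}\beta_iv_i}.\tag{5}$$

**Theorem 1.** *Suppose that $\alpha_i/\beta_i$ and $\eta_i/\alpha_i$ are both nondecreasing in $i$. Then the $k$-interval test passes for every choice of the times $s_i,t_i$, $i<k$, if and only if $C_k/t_k\le B$.*

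**Proof.** Scale time so that $t_k=1$. Sums range over $i<k$.

A *layout* assigns to each task a load $w_i\ge0$, an *early block* of length $\eta_iw_i$, and a *late block* of length $\beta_iw_i$. The early blocks are placed side by side starting at $0$, and the late blocks side by side ending at $1$. Both orders are arbitrary. We require two conditions:

- The *slack* $c=1-\sum(\alpha_i+\beta_i+\eta_i)w_i$ is nonnegative.
- The distance $\ell_i$ from the end of the early block of $\tau_i$ to the start of its late block satisfies $w_i\le U_i\ell_i$.

Step 1 turns a failed test into a layout of slack less than $C_k$. Step 2 constructs a layout of slack $B$ and proves necessity. Steps 3 and 4 use a duality argument to show that no layout has smaller slack.

**[Step 1]** Suppose that (4) fails for every $j$. Its failure for $j=k$ gives

$$L:=C_k+\sum(\alpha_i+\beta_i+\eta_i)w_i>1.$$

In $[0,L]$, place the early blocks in order of $s_i$ and the late blocks in order of $t_i$. The central gap has length $C_k+\sum\alpha_iw_i$.

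Between the two blocks of $\tau_j$ lie this gap, all early blocks with $s_i>s_j$, and all late blocks with $t_i<t_j$. Since (4) fails for $j$, the two blocks are more than $t_j-s_j=w_j/U_j$ apart. Dividing all lengths by $L$ gives a layout of slack $C_k/L<C_k$.

**[Step 2]** Suppose $B>0$. The *reference layout* uses the index order on both sides and has loads

$$w_i^*=Kv_i,\qquad K=\frac1{1+\sum\beta_iv_i}=1-\sum\beta_iw_i^*.$$

Its slack is $B$. Since $p_j-p_{j-1}=(\beta_j-\eta_j)v_j$, the starts of the two blocks of $\tau_i$ are at distance

$$K+\sum_{j<i}(\beta_j-\eta_j)w_j^*=Kp_{i-1}.$$

Hence $\ell_i=Kp_{i-1}-\eta_iw_i^*=w_i^*/U_i$, and this is a layout.

Take $s_i$ to be the end of the early block and $t_i$ the start of the late block. For every $j\le k$, the left side of (4) minus the right side then equals $C_k-B$. So the test fails if $C_k>B>0$.

If $B\le0$ and $C_k\le1$, multiply all utilizations by a factor $\xi\in(0,1)$. Since $B\to1$ as $\xi\to0$, we can choose $\xi$ so that the new value of $B$ lies in $(0,C_k)$. The times just constructed then also fail for the original, larger utilizations. If $C_k>1$, all times fail. This proves necessity, and we assume $B>0$ from now on.

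**[Step 3]** Let $W=\sum w_i^*$. Split $[0,W]$ into consecutive intervals $J_i$ of lengths $w_i^*$. Let $\alpha(z),\beta(z),\eta(z)$ be the step functions equal to $\alpha_i,\beta_i,\eta_i$ on $J_i$. Put

$$\sigma(z)=\int_0^z\eta,\qquad\theta(z)=1-\int_z^W\beta,\qquad\Delta(z)=\theta(z)-\sigma(z).$$

For all $z,z'$ we have $\theta(z')-\sigma(z)\ge B+\int_0^W\alpha>0$. Define

$$h(z)=\frac{B\,\theta(z)+\int_0^z(\alpha+\beta)}{\Delta(z)},\qquad g(z)=1+B-h(z).$$

Then $h(0)=g(W)=B$ and $h(W)=g(0)=1$. Inside each $J_i$,

$$\Delta'=\beta-\eta,\qquad(\Delta h)'=\alpha+(1+B)\beta,\qquad(\Delta g)'=-\alpha-(1+B)\eta.\tag{6}$$

Thus $\Delta h$ increases from a positive value and $\Delta g$ decreases to a positive value. So $h,g>0$.

Let $\lambda=\Delta\cdot(\alpha+\eta h+\beta g)>0$. By (6), $\lambda'=0$ inside $J_i$, so $\lambda$ has a constant value $\lambda_i$ there. Also by (6),

$$h'=-g'=\lambda/\Delta^2.$$

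In particular, $h,g\le1$.

The hypothesis makes $\alpha_i/\beta_i$, $\eta_i/\alpha_i$ and their product $\eta_i/\beta_i$ nondecreasing. Evaluate $\lambda_i$ and $\lambda_{i+1}$ at the common endpoint of $J_i$ and $J_{i+1}$, where $\Delta,h,g$ are continuous. This shows that

$$\eta_i/\lambda_i\text{ is nondecreasing and }\beta_i/\lambda_i\text{ is nonincreasing in }i.\tag{7}$$

We claim that for every $i$ and all $z,z'\in[0,W]$,

$$\alpha_i+\eta_ih(z)+\beta_ig(z')\le\frac{\lambda_i}{\theta(z')-\sigma(z)}.\tag{8}$$

Equality holds for $z=z'\in J_i$, by the definition of $\lambda_i$. Fix $z_0\in J_i$. By (7), we have $\eta_i\lambda\le\lambda_i\eta$ and $\beta_i\lambda\ge\lambda_i\beta$ to the right of $z_0$, and the reverse inequalities to its left. With oriented integrals,

$$\eta_i\bigl(h(z)-h(z_0)\bigr)\le\lambda_i\int_{z_0}^{z}\frac{\eta}{\Delta^2},\qquad\beta_i\bigl(g(z')-g(z_0)\bigr)\le-\lambda_i\int_{z_0}^{z'}\frac{\beta}{\Delta^2}.$$

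Add these to the equality at $z_0$, and use $(1/\Delta)'=(\eta-\beta)/\Delta^2$. The left side of (8) is then at most

$$\lambda_i\left(\frac1{\Delta(z)}-\int_z^{z'}\frac{\beta}{\Delta^2}\right).$$

Finally, $\theta(r)-\sigma(z)$ is at least $\Delta(r)$ for $r\ge z$ and at most $\Delta(r)$ for $r\le z$. Hence

$$\int_z^{z'}\frac{\beta}{\Delta^2}\ge\int_z^{z'}\frac{\beta(r)\,dr}{(\theta(r)-\sigma(z))^2}=\frac1{\Delta(z)}-\frac1{\theta(z')-\sigma(z)},$$

which proves (8).

**[Step 4]** For $x,y\in[0,1]$ define

$$H(x)=h\bigl(\max\{z:\sigma(z)\le x\}\bigr),\qquad G(y)=g\bigl(\min\{z:\theta(z)\ge y\}\bigr).$$

Both functions are at most $1$. By (8), for $x<y$,

$$\alpha_i+\eta_iH(x)+\beta_iG(y)\le\frac{\lambda_i}{y-x}.\tag{9}$$

Take any layout, and let the blocks of $\tau_i$ start at $x_i$ and $y_i$. For $0\le r\le w_i$, apply (9) with $x=x_i+\eta_ir$ and $y=y_i+\beta_ir$. Here

$$y-x=\ell_i+\eta_i(w_i-r)+\beta_ir,\qquad\ell_i\ge w_i/U_i.$$

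Integrating over $r$ gives

$$\alpha_iw_i+\int_{\text{early}_i}H+\int_{\text{late}_i}G\;\le\;\mu_i:=\lambda_i\int_0^1\frac{d\rho}{1/U_i+\eta_i(1-\rho)+\beta_i\rho}.\tag{10}$$

This also holds when $w_i=0$. The blocks on each side are disjoint, so summing (10) yields

$$1-c=\sum(\alpha_i+\eta_i+\beta_i)w_i\le\sum\mu_i+\int_0^1(1-H)+\int_0^1(1-G).\tag{11}$$

The right side does not depend on the layout.

In the reference layout, $\ell_i=w_i^*/U_i$, and the pairs $(x,y)$ are the pairs $(\sigma(z),\theta(z))$ with $z\in J_i$. Inside $J_i$ we have $G(\theta(z))=g(z)$ and $\eta_iH(\sigma(z))=\eta_ih(z)$. So (10) is an equality. Moreover, $H=1$ outside the early blocks and $G=1$ outside the late blocks, so (11) is an equality too.

The right side of (11) is therefore $1-B$, and every layout has $c\ge B$. By Step 1, a failed test implies $C_k>B$. ∎

**Corollary 1.** *Let $\alpha_i=\alpha$, $\beta_i=\beta$ and $\eta_i\in\{0,\beta\}$ for all $i<k$. The test passes for every choice of times if and only if*

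$$\left(\frac{C_k}{t_k}+\frac\alpha\beta+1\right)\left(1+\sum_{\eta_i=\beta}\frac{\beta U_i}{1+\beta U_i}\right)\le1+\frac{\alpha/\beta+1}{\prod_{\eta_i=0}(1+\beta U_i)}.\tag{12}$$

**Proof.** Write $X$ for the sum and $\Pi$ for the product in (12). Index the tasks with $\eta_i=0$ first. They contribute $\Pi-1$ to $\sum\beta v_i$, and the others contribute $\Pi X$. Substituting into (5) gives

$$B=\frac{1+(\alpha/\beta+1)/\Pi}{1+X}-\frac\alpha\beta-1.\qquad∎$$

**Remarks on using the framework.** If all $\eta_i$ vanish, (12) is (1). In that case, for general $\alpha_i$ and $\beta_i$, formula (5) becomes

$$B=1-\sum_{i<k}\frac{(\alpha_i+\beta_i)U_i}{\prod_{i\le j<k}(1+\beta_jU_j)}.$$

This is the bound of [6, Appendix E], where the sorting by $\alpha_i/\beta_i$ originates.

The ordering condition can always be met safely. Raise the $\alpha_i$ and $\beta_i$ to their respective maxima, and sort by $\eta_i$.

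## 5 Applications for Uniprocessor Scheduling

Throughout this section, $M=1$ and (A1)–(A3) hold.

### 5.1 Arbitrary Deferrable Fractions

For a set $A\subseteq\{1,\dots,k-1\}$, let $B(A)$ be (5) evaluated on the tasks of $A$, sorted by nondecreasing $\eta_i$, with $\alpha_i=\beta_i=1$. In particular, $B(\emptyset)=1$.

**Theorem 2.** *(a) Task $\tau_k$ is schedulable if*

$$\delta+\sum_{i\notin A}(1+\eta_i)U_i\le B(A)\tag{13}$$

*for every set $A$ that contains all tasks with $\eta_i=0$.*

*(b) If (13) fails for some $A$, there are periods, a priority order among the higher-priority tasks, and a schedule satisfying (A1)–(A3) in which a sequential $\tau_k$ misses its deadline. If all $\eta_i$ equal $1$ and $D_k=T_k$, the priorities can be RM.*

**Proof of (a).** Suppose that $\tau_k$ misses a deadline, and take the window of Lemma 1. Let $A$ consist of the tasks with at least two releases in $[0,1)$ and the tasks with $\eta_i=0$.

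A task with at most one release executes for at most $(1+\eta_i)C_i\le(1+\eta_i)U_i$ in the window, by (A1). If such a task has $\eta_i=0$, it satisfies (3) with $s_i=0$ and $t_i=1$. The other tasks of $A$ satisfy (3) by Example 1.

By Lemma 1(ii), the interval test on $A$ fails when $t_k=1$ and $C_k$ is replaced by the left side of (13). Theorem 1 shows that (13) is violated. If $A=\emptyset$, this follows directly from the interval $[0,1]$. ∎

Part (b) is proved in the Appendix. If some task violates (A1), it has at most one release in the window. Part (a) then remains valid after removing that task and adding $(1+\eta_i)C_i/D_k$ to $\delta$.

### 5.2 Ordinary and Fully Deferring Tasks

Theorem 2 quantifies over subsets. When every fraction is $0$ or $1$, only a linear number of them matter.

**Theorem 3.** *Suppose that $\eta_i\in\{0,1\}$ for all $i<k$. Let $u_1\le\dots\le u_n$ be the utilizations of the tasks with $\eta_i=1$, and let $\Pi=\prod_{\eta_i=0}(1+U_i)$. The condition of Theorem 2(a) is equivalent to*

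$$\max_{0\le j\le n}\left(\delta+2+2\sum_{i>j}u_i\right)\left(1+\sum_{i\le j}\frac{u_i}{1+u_i}\right)\le1+\frac2\Pi.\tag{14}$$

The proof is in the Appendix. The test needs one sort and two prefix sums. For $n=0$ it is the hyperbolic test $(\delta+1)\Pi\le2$ of [5] and [6, Theorem 1].

**Example 2.** Take two higher-priority deferrable servers, each of utilization $0.2$. Test (2) accepts $\delta\le1/12$. Test (14) accepts $\delta\le6/35$, which is more than twice as much.

### 5.3 Total Utilization Bounds

For $\eta\in[0,1]$ define

$$\varphi(V)=\int_0^V\frac{dz}{1+(1-\eta)z},\qquad q(V)=\frac{1-(1+\eta)V}{1+V},\qquad\bar V=\frac{1-\delta}{1+\eta+\delta},$$

$$\Lambda_\eta(\delta)=\min_{0\le V\le\bar V}\left(\varphi(V)+\frac{q(V)-\delta}{1+\eta}\right).$$

The function $q$ is decreasing, and $q(\bar V)=\delta$.

**Theorem 4.** *Suppose that $\eta_i\le\eta$ for all $i<k$. Task $\tau_k$ is schedulable if $\sum_{i<k}U_i\le\Lambda_\eta(\delta)$. Under (A1)–(A3), no larger bound holds for all $k$ and all priority orders. For $\eta=1$, the bound is tight even under RM, and*

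$$\Lambda_1(\delta)=\begin{cases}\sqrt6-2-\delta/2,&\delta\le\sqrt6-2,\\[2pt](1-\delta)/(2+\delta),&\delta\ge\sqrt6-2.\end{cases}\tag{15}$$

**Proof.** We may take all $\eta_i=\eta$. Fix $A$ and let $V=\sum_{i\in A}v_i$, so that $B(A)=q(V)$.

Number the tasks of $A$ consecutively. Then $p_i=1+(1-\eta)(v_1+\dots+v_i)$. Adding $v_i$ therefore increases $\varphi$ by an amount between $v_i/p_i$ and $v_i/p_{i-1}$. It follows that

$$\sum_{i\in A}\frac{U_i}{1+U_i}\le\varphi(V)\le\sum_{i\in A}U_i.\tag{16}$$

Suppose $\sum_{i<k}U_i\le\Lambda_\eta(\delta)$. Since $\Lambda_\eta(\delta)\le\varphi(\bar V)$, (16) gives $V\le\bar V$. Hence

$$\sum_{i\notin A}U_i\le\Lambda_\eta(\delta)-\varphi(V)\le\frac{q(V)-\delta}{1+\eta},$$

which is (13).

For tightness, let $V_0$ attain the minimum and let $\varepsilon>0$. Form $A$ from many equal tasks of total utilization $\varphi(V_0)+\varepsilon$. With enough tasks, (16) gives $V>V_0$, so $B(A)<q(V_0)$. Add one task of utilization $(q(V_0)-\delta)/(1+\eta)$, omitting it if this value is zero. The total is $\Lambda_\eta(\delta)+\varepsilon$ and (13) fails, so Theorem 2(b) applies.

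For $\eta=1$, the function being minimized is

$$V+\frac{3}{2(1+V)}-1-\frac\delta2.$$

It is convex, with unconstrained minimum at $1+V=\sqrt{3/2}$. That point lies in $[0,\bar V]$ exactly when $\delta\le\sqrt6-2$. Otherwise the minimum is at $\bar V$. This gives (15). ∎

The table compares (15) with the bound obtained from (2).

| $\delta$ | $\to0$ | $0.2$ | $0.4$ | $0.6$ |
|---|---|---|---|---|
| $\ln(3/(2+\delta))$ | 0.405 | 0.310 | 0.223 | 0.143 |
| $\Lambda_1(\delta)$ | 0.449 | 0.349 | 0.249 | 0.154 |

Partial deferral benefits as well. For $\eta=1/2$ and $\delta\to0$, Theorem 4 gives about $0.555$. Bound (1), with $\alpha=3/2$ and $\beta=1$, gives $\ln(5/3)\approx0.511$.

**Corollary 2.** *Any set of deferrable servers and ordinary implicit-deadline tasks with total utilization at most $\sqrt6-2$ is schedulable by RM on one processor. No larger constant holds, even for servers alone.*

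**Proof.** Apply Theorem 4 in priority order with $\delta=U_k$, using $\Lambda_1(\delta)\ge\sqrt6-2-\delta/2$. For tightness, let $\delta\to0$ in Theorem 4. All releases in the construction for Theorem 2(b) are periodic, so servers can realize it. ∎

The next example concerns hard self-suspending tasks, whose schedulability under every release pattern is more than (A2) requires.

**Example 3.** Let $0.1\le\delta\le\sqrt6-2$ and $D_3=T_3=1$. Take

$$(C_1,S_1,T_1)=(0.09,\,0.73,\,0.82),\qquad C_2=\frac{0.731-\delta}2,\quad S_2=C_2+0.09,\quad T_2=1,$$

with implicit deadlines and priorities in index order.

Task $\tau_1$ is schedulable because $C_1+S_1=T_1$. At most three of its jobs run in any unit interval, and $C_2+S_2+3C_1=1.091-\delta\le1$. So $\tau_2$ is schedulable too.

Release $\tau_1$ at $-0.73$, $0.09$ and $0.91$, and release $\tau_2$ at $-S_2$ and $1-S_2$. Let the first job of each task suspend until $0$. All five jobs then run within $[0,1]$ and leave only $\delta-0.001$ time for $\tau_3$, which can miss its deadline. Here $U_1+U_2<\Lambda_1(\delta)+0.026$. Thus, in this range of $\delta$, even full knowledge that the higher-priority tasks are schedulable cannot raise (15) by $0.026$.

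## 6 Application for Multiprocessor Scheduling

The same analysis applies after dividing the higher-priority work by $M$.

**Theorem 5.** *Assume (A1) and (A2), and let $u_1\le\dots\le u_{k-1}$ be the values $U_i/M$. A self-suspending or DAG task $\tau_k$ is schedulable under global fixed-priority scheduling if*

$$\max_{0\le j<k}\left(\delta+2+2\sum_{i>j}u_i\right)\left(1+\sum_{i\le j}\frac{u_i}{1+u_i}\right)\le3.\tag{17}$$

*For $k\ge2$, the left side is strictly smaller than that of (2). Condition (17) holds whenever $\sum_{i<k}U_i\le M\Lambda_1(\delta)$. For sequential $\tau_k$, this total bound is optimal under (A1) and (A2) for every $M$.*

**Proof.** Lemma 1(ii) involves only $I(s,t)/M$. The proofs of Theorems 2(a) and 3, and the sufficiency part of Theorem 4, therefore apply with $\eta_i=1$ and utilizations $U_i/M$.

For the comparison, fix $j$ and write $x=\sum_{i\le j}u_i/(1+u_i)$ and $y=\sum_{i>j}u_i$. Then

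$$(\delta+2+2y)(1+x)\le(\delta+2)(1+y)(1+x)\le(\delta+2)\prod_i(1+u_i).$$

The first inequality is strict if $y>0$, and the second is strict if $j>0$.

For optimality, take the uniprocessor construction of Theorem 4, with every higher-priority job unready except when it runs. Execute $M$ copies of these tasks in lockstep. The time available to $\tau_k$ is unchanged. ∎

Theorem 5 of [6] is (2) for self-suspending tasks, and the DAG test in Theorem 4 of [6] implies (2). Test (17) therefore strictly improves both.

**Corollary 3.** *Let $b=\frac34(\sqrt6+2)\approx3.337$. Implicit-deadline self-suspending tasks and deferrable servers are schedulable by global RM if*

$$\sum_iU_i\le M/b\qquad\text{and}\qquad(C_i+S_i)/T_i\le1/b\ \text{ for all }i,$$

*where $S_i=0$ for a server. For servers, no smaller $b$ works for all $M$.*

**Proof.** The value $1/b=\frac23(\sqrt6-2)$ solves $\rho=\sqrt6-2-\rho/2$. Hence $\Lambda_1(\delta)\ge1/b$ for $\delta\le1/b$, and Theorem 5 applies in priority order.

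For tightness, take $\rho$ slightly larger than $1/b$, and use the lockstep construction with $\delta=U_k=\rho$. Its higher-priority servers are arbitrarily small, except for $M$ servers of utilization $(\sqrt6-2-\rho)/2<\rho$. The total utilization divided by $M$ is $\Lambda_1(\rho)+\varepsilon+\rho/M$. This is below $\rho$ for small $\varepsilon$ and large $M$. ∎

The corresponding factor obtained from (2) is $3.62143$.

## 7 Conclusion

Moving both ends of the tested interval extends the k²U bound to carry-in jobs. For suitably ordered coefficients, the resulting utilization condition is exact. Under (A1)–(A3), it yields optimal uniprocessor tests, the tight bound $\sqrt6-2$ for deferrable servers, and stronger global tests for DAG and self-suspending tasks. We have not determined the optimal bound when the higher-priority tasks are additionally known to be schedulable under every release pattern.

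## Appendix: Proofs

**Proof of Lemma 1.** Scale time so that $D_k=1$. Consider the first job of $\tau_k$ that misses its deadline, and let $a$ be its release time. We first prove (ii) for $[s,t]\subseteq[a,a+1]$.

Suppose that the job is sequential. Whenever fewer than $M$ processors run higher-priority work, the job executes or is suspended. It is unfinished at $a+1$, so the total length of these times is less than $C_k+S_k=\delta$. The remaining time in $[s,t]$ is at most $I(s,t)/M$.

Suppose that the job is a DAG. Let $Y$ be the time in $[s,t]$ during which some processor runs neither this job nor higher-priority work. During that time all ready vertices run, and there is at least one. The longest remaining path thus shrinks at unit rate, so $Y\le\Psi_k$. The job executes for less than $C_k$, so

$$M(t-s-Y)+Y<C_k+I(s,t).$$

Rearranging gives (ii).

For $M\ge2$, property (i) is trivial because $\eta_i=1$, and we use the window $[a,a+1]$.

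For $M=1$, let $a_0\le a$ be the earliest time such that higher-priority work runs throughout $[a_0,a)$. Use the window $[a_0,a_0+1]$. Its time free of higher-priority work lies in $[a,a+1]$ and totals less than $\delta$, which gives (ii). Just before $a_0$, no higher-priority job is ready, so (A3) gives (i). ∎

**Proof of Theorem 2(b).** Let $D_k=1$. Jobs may execute for less than their maximum, so we may scale all utilizations by a factor $\xi\in(0,1]$. Consider

$$c=B(A)-\sum_{i\notin A}(1+\eta_i)U_i.$$

This quantity is less than $\delta$ at $\xi=1$ and tends to $1$ as $\xi\to0$. Choose $\xi$ so that $0<c<\delta$, and use the scaled utilizations below.

Take the reference layout for $A$, with $s_i$ and $t_i$ as in Step 2. For $i\in A$, set $T_i=t_i-s_i$, so that $U_iT_i=w_i^*$. Within $A$, give larger indices higher priority. Task $\tau_i$ releases three jobs.

1. The first is released at $s_i-T_i$ and needs $\eta_iw_i^*$. It is unready until its early block begins. It is omitted if $\eta_i=0$.
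2. The second is released at $s_i$ and needs $w_i^*$. It is always ready.
3. The third is released at $t_i$ and needs $w_i^*$. It is always ready.

During the early block of $\tau_i$, the only other ready jobs of $A$ have smaller indices. So the first jobs run in their early blocks and finish by their deadlines $s_i$. The central gap has length

$$\sum_{i\in A}w_i^*+\sum_{i\notin A}(1+\eta_i)U_i+c.$$

The second jobs run at its beginning and finish before every $t_i$.

Next in the gap, reserve consecutive intervals of lengths $(1+\eta_i)U_i$ for the tasks outside $A$, and give these tasks period $1$. Each runs a deferred job of length $\eta_iU_i$ that ends exactly at its deadline. Its next job, of length $U_i$, follows at once.

An idle interval of length $c$ completes the gap. The third jobs then run alone in their late blocks. Assumptions (A1)–(A3) hold throughout.

Release $\tau_k$ at $0$, and let it suspend only from a point in the idle interval, before it finishes executing. It needs $\delta>c$ time for execution and suspension, so it misses its deadline.

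If all $\eta_i$ equal $1$, every job can be made unready except when it runs in this schedule. Any priority order among the higher-priority tasks then produces the same schedule. To avoid ties with $T_k$, shrink all their times by a factor sufficiently close to $1$. The free time stays below $\delta$, and the order can be RM. ∎

**Proof of Theorem 3.** Let $A'$ be the set of deferring tasks in $A$, and put

$$a=\delta+2+2\sum_{i\notin A'}u_i,\qquad b=1+\sum_{i\in A'}\frac{u_i}{1+u_i}.$$

By Corollary 1, condition (13) reads $ab\le1+2/\Pi$. It remains to show that $ab$ is maximized by a set of smallest utilizations.

Suppose that a maximizer has $i\in A'$ and $l\notin A'$ with $u_l<u_i$. Adding $l$ changes $ab$ by

$$u_l\left(\frac{a-2u_l}{1+u_l}-2b\right).$$

This change is not positive, so $a-2u_l\le2b(1+u_l)$. Replacing $i$ by $l$ changes $ab$ by

$$(u_i-u_l)\left(2b-\frac{a-2u_l+2u_i}{(1+u_i)(1+u_l)}\right).$$

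This change is positive, because

$$a-2u_l+2u_i\le2b(1+u_l)+2u_i<2b(1+u_l)(1+u_i).$$

That contradicts maximality and proves (14). ∎
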